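# Failed Episodes Help Successor Features Reach Goals They Cannot Represent

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with successor features adapts to a task by regressing the reward on its cumulants and applying generalised policy improvement (GPI) to the fit. For disentangled cumulants, Grimm et al. (2019) showed that GPI achieves every conjunction of feature values when given suitable weights. The reward of such a goal is far from linear, so we ask whether the regression ever finds those weights. On fixed data it need not, already with three features. We prove that it corrects itself when the agent holds one rewarded sample and keeps refitting on its own episodes. When controllers move directly between bins, as they always do with two bins, the goals with this guarantee are exactly the linear threshold sets. For a goal that fixes all $k$ features, the worst-case long-run failure rate is $\Theta(k\tau/H)$, where $H$ is the episode time limit and $\tau$ is the settling time of GPI. The upper bounds extend to general controllers under uniform resets and a long effective horizon. Outside the threshold class, a second rewarded sample can raise the time to reach the goal from polynomial to exponential.

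## 1 Introduction

An agent that can control each aspect of its surroundings still has to work out what a new task asks of it. In the pipeline of Grimm et al. (2019), the agent first learns a controller for each of the $m$ bins of each of its $k$ features. It then fits the task reward by a linear combination of bin indicators and passes the fit to GPI.

Their theorem covers the last step when the weights are written down from knowledge of the goal. Their agent obtains the weights by regression. The difference matters, because every linear fit to a conjunction of two or more conditions has an error of at least $1/4$ somewhere. With correlated data, least squares can even tell the agent to move a feature out of its goal bin.

Our main contribution is a guarantee for the regression and GPI run together. A failing agent spends its time where the fit is highest, and records zero reward there. We show that these samples raise a certain energy faster than a hyperplane separating the goal allows, so they cannot keep dominating the data. The argument needs no exploration bonus, and the fit never has to become accurate. We also show that the separating hyperplane is necessary and that our failure rate for single-cell goals is tight.

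An agent told in advance that the reward marks a goal could simply copy a rewarded state into its weights. Our subject is the general-purpose regression, which is told nothing of the kind.

**Related work** The transfer bounds of Barreto et al. (2017; 2018) assume linear rewards or degrade with the uniform error of a linear approximation. Alver & Precup (2022) construct policy bases for linear rewards, and Alegre et al. (2025) also cover some nonlinear rewards by learning state-dependent weights. Bagot et al. (2026) study online task inference using linear bandit ideas. Tu et al. (2026) address the weakness of least squares for rewards outside the feature span.

The closest guarantees concern bandits. Slivkins et al. (2025) characterise when greedy least squares succeeds under a correct model. Liu et al. (2023) allow model errors that are small relative to each arm's suboptimality. Banerjee & Gopalan (2023) allow large errors, provided the fit selects the right arm under every sampling distribution. Conjunctions violate that condition from $k=3$ onwards (Section 5).

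Our dynamics resemble sequential optimal design (Wynn, 1970) and herding (Welling, 2009). Pairing a margin with a log-determinant bound follows the analysis of the second-order perceptron (Cesa-Bianchi et al., 2005). The scale-by-scale count in Lemma 4.1 is in the spirit of Ye (2011). Our impossibility results use classical ideas about threshold functions (Chow, 1961; Elgot, 1961).

## 2 Background

**Cumulants.** We consider a Markov decision process with finitely many actions and discount $\gamma\in(0,1)$. Each state $s$ has a *cell* $x(s)\in[m]^k$ listing the bins of its features, where $k,m\ge2$. The cumulants are $\phi_{ij}(s)=\mathbf 1\{x_i(s)=j\}$. They span the space $\mathcal H$ of additive functions $h(x)=\sum_i w_{i,x_i}$, which contains the constants and has dimension $d=k(m-1)+1$. We write $\operatorname{osc}h=\max h-\min h$.

**Optimal independent controllability.** The features are *optimally independently controllable* (OIC) if each $\phi_{ij}$ has an optimal stationary policy $\pi_{ij}$ that almost surely never changes the bin of another feature. For indicator cumulants this is the condition of Grimm et al. (2019). Once in bin $j$, the controller $\pi_{ij}$ stays there, because it is optimal and the controllers of other features do so.

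Two constants describe the controllers, in terms of discounted fractions of time:

- $\eta$ is the infimum, over $i,j$ and start states, of the fraction that $\pi_{ij}$ spends in bin $j$.
- $\zeta$ is the supremum of the fraction it spends in bins other than $j$ and its starting bin.

We assume OIC and $\eta>0$ throughout. If controllers move directly to their target bin, and in particular if $m=2$, then $\zeta=0$. If they arrive within $L$ steps in expectation, then $\eta\ge\gamma^L$ and $\zeta\le L(1-\gamma)$.

**GPI.** For $h\in\mathcal H$, successor features give the normalised values
$$V_h^\pi(s)=(1-\gamma)\,\mathbb E^\pi\sum_{n\ge0}\gamma^n h(x(s_n)),\qquad Q_h^\pi(s,a)=(1-\gamma)h(x(s))+\gamma\,\mathbb E[V_h^\pi(s')\mid s,a].$$
GPI takes an action maximising $\max_{ij}Q_h^{\pi_{ij}}(s,a)$. Ties may be broken in any history-dependent way. We use exact values, including the effect of the first action on every feature.

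## 3 Few-Shot Learning with Regression and GPI

**Goals.** A goal is a nonempty proper subset $G\subset[m]^k$, with reward $\mathbf 1_G$. It is a *threshold goal with margin* $\delta>0$ if some $u\in\mathcal H$ with values in $[0,1]$ satisfies
$$\min_{x\in G}u(x)-\max_{x\notin G}u(x)\ge\delta .$$
Requiring at least a given number of $c$ conditions of the form $x_i\in B_i$ gives margin $1/c$. In particular, every conjunction of bin conditions has margin $1/k$.

**The pipeline.** The agent starts with an arbitrary multiset $D_0$ of $N_0$ cells, labelled by their rewards. At least one of them lies in $G$. In episode $t=0,1,\dots$ it proceeds as follows.

1. It computes any $f_t\in\arg\min_{f\in\mathcal H}\sum_{x\in D_t}(f(x)-\mathbf 1_G(x))^2$.
2. It runs GPI on $f_t$ until it visits $G$ (a success) or has spent $H$ steps outside $G$ (a failure).
3. It adds all visited cells, with multiplicity and including the start cell, to form $D_{t+1}$.

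An episode adds at most $H$ samples, of which at most one is rewarded.

**Normalising the fit.** Write $\|h\|_D^2=\sum_{x\in D}h(x)^2$. Let $\mu_t(h)$ be the mean of $h$ over the $n_+$ rewarded samples in $D_t$. We call the functional $\mu_t$ the *centroid*. Define the *energy*
$$\mathcal E_\mu(D)=\min\{\|h\|_D^2:\ h\in\mathcal H,\ \mu(h)=1\}.\tag{1}$$
Jensen's inequality gives $\mathcal E_{\mu_t}(D_t)\ge n_+>0$. Among functions with $\mu_t(f)=a$, the least regression loss is $a^2\mathcal E_{\mu_t}(D_t)-2an_++n_+$, which is minimised at a positive $a$. Hence $f_t$ is a positive multiple of a minimiser $h_t$ of (1) for $(\mu_t,D_t)$, and both induce the same GPI actions. Since $\mu_t(h_t)=1$ and the constant $1$ is feasible,
$$\max h_t\ge1,\qquad \|h_t\|_{D_t}^2\le|D_t|.\tag{2}$$

## 4 Theoretical Results

We first show that GPI stays near the top of whatever function it is given. We then bound how often the top of the fit can be unrewarded.

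**GPI settles for arbitrary weights.** Call a cell $x$ *settled* for $h$ if $h(x)\ge\max h-(2\zeta/\eta)\operatorname{osc}h$. When $\zeta=0$, the settled cells are the maximisers.

**Lemma 4.1.** *For every $h\in\mathcal H$ and every start state, the expected number of steps that an infinite GPI trajectory spends in unsettled cells is at most*
$$\frac{2k^2(m-1)}{(1-\gamma)\eta}\Big(1+\ln\frac{k}{1-\gamma}\Big).$$

*Proof.* Let $g_i(s)=\max_jw_{ij}-w_{i,x_i(s)}$, and put
$$\Gamma(s)=\sum_i g_i(s)=\max h-h(x(s)),\qquad Z(s)=\max h-\max_{ij}V_h^{\pi_{ij}}(s).$$
Every value contains the term $(1-\gamma)h(x(s))$, and some controller holds the current cell. Therefore $(1-\gamma)\Gamma\le Z\le\Gamma$.

By OIC, the controller for the best bin of feature $i$ has value at least
$$h(x(s))+\eta g_i(s)-\zeta\big(\max_jw_{ij}-\min_jw_{ij}\big).$$
Averaging over $i$ gives $\Gamma-Z\ge(\eta\Gamma-\zeta\operatorname{osc}h)/k$. In an unsettled cell this is at least $\eta\Gamma/(2k)$.

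The action chosen by GPI satisfies
$$(1-\gamma)h(x(s))+\gamma\,\mathbb E\max_{ij}V_h^{\pi_{ij}}(s')\ \ge\ \max_{a,i,j}Q_h^{\pi_{ij}}(s,a)\ \ge\ \max_{ij}V_h^{\pi_{ij}}(s).$$
Rearranging gives $\mathbb EZ(s')\le Z(s)-\frac{1-\gamma}{\gamma}(\Gamma(s)-Z(s))$. Thus $Z$ is a supermartingale. In unsettled cells, $\mathbb EZ(s')\le(1-c)Z(s)$ with $c=(1-\gamma)\eta/(2k)$.

The gaps $g_i$ take at most $k(m-1)$ positive values in total. For each such value $g$, let
$$\Phi_g(z)=\int_0^{\min(z,kg)}\frac{dy}{\max(y,(1-\gamma)g)}.$$
This function is concave and nondecreasing, with values in $[0,1+\ln\frac k{1-\gamma}]$. By Jensen's inequality, $\Phi_g(Z)$ is a supermartingale.

In an unsettled cell whose largest gap is $g$, we have $Z\in[(1-\gamma)g,kg]$. There $\Phi_g(Z)$ drops in expectation by at least $\Phi_g(Z)-\Phi_g((1-c)Z)\ge c$. The expected number of such steps is therefore at most $(1+\ln\frac k{1-\gamma})/c$. Summing over $g$ finishes the proof. ∎

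From now on, the *settling time* $\tau$ is any bound on this expectation that holds for all $h$ and all start states.

**False peaks are self-limiting.** Put $\Lambda_T=d\,(1+\ln(N_0+TH+d))$. The next statement is deterministic.

**Lemma 4.2.** *Let $G$ have margin $\delta$, and let $\mu$ be the mean under some distribution on $G$. Let $D_0\subseteq\dots\subseteq D_T$ grow by at most $H$ samples per step, and let $h_t$ minimise (1) for $(\mu,D_t)$. Call a sample $x$ added at step $t$ a* false peak *if $x\notin G$ and $h_t(x)\ge1-\delta/4$. Suppose $D_T$ has $p$ false peaks, $A_-$ other unrewarded samples and $A_+$ rewarded samples. Then*
$$p+A_-\le\frac2\delta\,(A_-+4A_++H\Lambda_T).$$

*Proof.* The function $1+u-\mu(u)$ is feasible in (1). Its values lie in $[0,1-\delta]$ outside $G$ and in $[0,2]$ on $G$. Hence
$$\mathcal E_\mu(D_T)\le(1-\delta)(p+A_-)+4A_+.\tag{3}$$

For a lower bound, let $P_t$ be the false peaks added at step $t$. Suppose for the moment that
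$$\|v\|_{P_t}^2\le\lambda\|v\|_{D_t}^2\quad\text{for all }v\in\mathcal H.\tag{4}$$
Every feasible function has the form $h_t+v$ with $\mu(v)=0$. Optimality of $h_t$ gives $\|h_t+v\|_{D_t}^2=\mathcal E_\mu(D_t)+\|v\|_{D_t}^2$. By (4) and the triangle and Cauchy–Schwarz inequalities,
$$(1-\delta/2)|P_t|\le\|h_t\|_{P_t}^2\le(1+\lambda)\big(\|h_t+v\|_{P_t}^2+\|v\|_{D_t}^2\big).$$
Since $|P_t|\le H$ and $\lambda/(1+\lambda)\le\ln(1+\lambda)$, it follows that
$$\mathcal E_\mu(D_{t+1})-\mathcal E_\mu(D_t)\ge(1-\delta/2)|P_t|-H\ln(1+\lambda).\tag{5}$$

It remains to choose $\lambda$. Represent each cell by the vector $z\in\{0,1\}^d$ consisting of $1$ and the $\phi_{ij}$ with $j<m$, and identify $\mathcal H$ with the linear functions of $z$. List the samples of $D_T$ in order of arrival. Let $B$ consist of those outside the span of their predecessors, completed by further cells to a basis of $\mathbb R^d$.

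Let $\Sigma_t$ be the sum of $zz^\top$ over $D_t$ and over the members of $B$ that are not in $D_t$. These are positive definite integer matrices, nondecreasing in $t$. Thus $\det\Sigma_0\ge1$, and Hadamard's inequality gives $\det\Sigma_T\le(N_0+TH+d)^d$.

At most $d$ steps add a member of $B$. For these we only use that the energy does not decrease, so its change is at least $(1-\delta/2)|P_t|-H$.

At any other step, let $\lambda$ be the largest eigenvalue of $\Sigma_t^{-1}(\Sigma_{t+1}-\Sigma_t)$. Then $1+\lambda\le\det\Sigma_{t+1}/\det\Sigma_t$. To check (4), let $v'$ agree with $v$ on $B\cap D_t$ and vanish on the rest of $B$. As $B\cap D_t$ spans $D_{t+1}$, we have $v'=v$ on $D_{t+1}$, and so
$$\|v\|_{P_t}^2\le v'^\top(\Sigma_{t+1}-\Sigma_t)v'\le\lambda\,v'^\top\Sigma_tv'=\lambda\|v\|_{D_t}^2.$$
When we sum over all steps, the logarithms in (5) contribute at most $\ln(\det\Sigma_T/\det\Sigma_0)$. Hence
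$$\mathcal E_\mu(D_T)\ge(1-\delta/2)p-H\Lambda_T.$$
With (3), this yields $\frac\delta2p\le(1-\delta)A_-+4A_++H\Lambda_T$, which implies the claim. ∎

**Guarantees for threshold goals.** We assume one of two conditions.

- **(A)** $\zeta=0$. The start states are arbitrary and may be chosen adaptively.
- **(B)** The start cells are independent and uniform, and $\zeta/\eta\le\delta/(40\sqrt{dH})$.

**Theorem 4.3.** *Let $G$ have margin $\delta$, assume (A) or (B), and put*
$$\rho=\frac{2(\tau+4)}{\delta H},\qquad C_T=\frac{10}{\delta}\Big(\frac{N_0}{H}+2\Lambda_T\Big).$$

*(a) The first $T$ episodes all fail with probability at most $\rho+C_T/T$. If $\rho<1$, then almost surely infinitely many episodes succeed.*

*(b) If $G$ is a single cell, the expected number of failures in $T$ episodes is at most $\rho T+C_T$. Here one may take $\delta=1/k$.*

*(c) Suppose the start cells are independent and uniform. Almost surely, if $\mu_t$ converges, the upper limit of the failure frequency is at most $\rho$.*

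*Proof.* Call episode $t$ *regular* if $(2\zeta/\eta)\operatorname{osc}h_t\le\delta/5$. Let $I$ be the total number of irregular episodes. Under (A), $I=0$.

Under (B), take an orthonormal basis of $\mathcal H$ for the uniform measure. In this basis the evaluation vector of every cell has squared length $d$, by symmetry. Hence $\max h^2\le d\,\mathbb E_{\rm unif}h^2$. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1): a sum of $t$ independent positive semidefinite $d\times d$ matrices, each with identity mean and norm at most $d$, has least eigenvalue below $t/2$ with probability at most $de^{-t/(8d)}$.

Apply this to the start cells. Outside the exceptional event, and for $t\ge N_0/H$, (2) gives
$$\tfrac t2\,\mathbb E_{\rm unif}h_t^2\le\|h_t\|_{D_t}^2\le2tH.$$
Then $\operatorname{osc}h_t\le4\sqrt{dH}$, and the episode is regular. Therefore
$$\mathbb EI\le\lceil N_0/H\rceil+\sum_{t\ge1}\min(1,de^{-t/(8d)})\le N_0/H+1+8d(1+\ln d)\le N_0/H+9\Lambda_T.$$

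Let $S_T$ count the unsettled steps in the first $T$ episodes, so that $\mathbb ES_T\le\tau T$. By (2), a settled sample in a regular episode has $h_t(x)\ge1-\delta/5$. On the event that $\mu_t=\mu_0$ for all $t<T$, every such sample outside $G$ is a false peak. Each failure adds $H$ unrewarded samples, so on this event Lemma 4.2 gives
$$H\cdot\#\{\text{failures}\}\le\frac2\delta\,(4N_0+4T+S_T+HI+H\Lambda_T).\tag{6}$$
The right side is nonnegative and has expectation at most $H(\rho T+C_T)$. The centroid stays fixed if all $T$ episodes fail, and also if $G$ is a single cell. This proves (b) and the first part of (a).

Almost surely $I<\infty$. Also $\limsup S_T/T\le\tau$ almost surely, by the strong law for bounded martingale differences. If $\mu_t$ is eventually equal to some $\mu$, apply Lemma 4.2 with that $\mu$. The earlier episodes add only a constant to (6), so the failure frequency has upper limit at most $\rho$. Finitely many successes would make $\mu_t$ eventually constant and the failure frequency tend to $1$. This completes (a).

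For (c), let $\mu=\lim\mu_t$, and let $M_t$ be the sum of $zz^\top$ over $D_t$, divided by $t$. By the law of large numbers for the start cells, $M_t$ eventually stays in a compact set of positive definite matrices. On that set the minimiser $M^{-1}\mu/(\mu^\top M^{-1}\mu)$ is uniformly continuous in the centroid. So $h_t$ is eventually within $\delta/20$, at every cell, of the minimiser for $(\mu,D_t)$. From then on, settled unrewarded samples in regular episodes are false peaks for $\mu$, and (6) again holds up to a constant. ∎

Intuitively, each step spent in transit can mislead the regression, and $O(1/\delta)$ steps at a false peak repair the damage.

Condition (B) is compatible with a small $\rho$. Suppose the controllers arrive within $L$ expected steps, and take $H$ to be a large multiple of $\tau/\delta$, with $\tau$ from Lemma 4.1. Then $\zeta\sqrt H/\eta$ tends to zero like $\sqrt{1-\gamma}$, up to a logarithm. So (B) holds under uniform resets once $1/(1-\gamma)$ exceeds a polynomial in $k$, $m$, $L$ and $1/\delta$.

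**Only threshold goals have this guarantee.** In the *jump world*, the states are the cells, and any cell can be reached with one action. The controller $\pi_{ij}$ sets coordinate $i$ to $j$. This world is OIC with $\eta=\gamma$ and $\zeta=0$. The best controller value at a cell equals $\max h$ exactly when that cell maximises $h$. The GPI actions are therefore the jumps to maximisers, and $\tau=1$.

**Theorem 4.4.** *The following are equivalent for a goal $G$.*

*(i) $G$ is a threshold goal.*

*(ii) In every OIC environment with $\eta>0$ and $\zeta=0$, and for all sufficiently large $H$, the pipeline almost surely reaches $G$. This holds for every admissible $D_0$ and all choices of start states, least-squares solutions and ties.*

*Proof.* Theorem 4.3(a) shows that (i) implies (ii).

If (i) fails, the convex hulls of the cumulant vectors of $G$ and of its complement cannot be strictly separated, so they meet. The convex coefficients of a common point can be taken rational. Clearing denominators gives nonempty multisets $Y$ inside $G$ and $X$ outside $G$ on which every $h\in\mathcal H$ has the same mean.

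In the jump world, take $D_0=X\cup Y$ and let $H$ be any multiple of $|X|$. Suppose $D_t$ consists of $Y$ and whole copies of $X$. Then every feasible $h$ has mean $1$ on $D_t$, so the constant $1$ minimises (1) by Jensen's inequality. Every action is greedy for this fit. The episode may therefore run through $X$ exactly $H/|X|$ times, which preserves the supposition. The goal is never reached. ∎

## 5 Hard Instances

We now test the limits of Theorem 4.3 on instances that can be solved exactly. When $m=2$ we label the bins $0$ and $1$.

**A single regression can fail.** Let $m=2$ and $G=\{\mathbf 0\}$. Suppose the unrewarded data consist of $s_0>0$ copies of the all-ones cell and $s_i>0$ copies of each unit vector $e_i$. Feasible functions have the form $h(x)=1-\beta^\top x$, and (1) minimises
$$s_0\Big(1-\sum_i\beta_i\Big)^2+\sum_is_i(1-\beta_i)^2.$$
Setting the gradient to zero gives the unique solution
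$$\beta_i=1-\frac{(k-1)/s_i}{\sum_{l=0}^k1/s_l}.\tag{7}$$
For $k=3$ and $(s_0,s_1,s_2,s_3)=(4,4,4,1)$, this is $\beta=(5/7,5/7,-1/7)$. The fit has its unique maximum at $e_3$, outside the goal.

**The failure rate is tight.** For single cells and $\tau\ge1$, Theorem 4.3(b) bounds the long-run failure rate by $10k\tau/H$. The next result matches this up to a constant.

**Theorem 5.1.** *Let $k\ge3$, $\tau\ge1$ and $\Delta\ge1$ be integers, and let $H=\tau(1+(k-2)\Delta)$. There is an OIC environment with $m=2$ and settling time $\tau$, together with a single-cell goal, initial data and periodic start states, such that at least $\frac{(k-2)\tau}{9H}T-O(1)$ of the first $T$ episodes fail as $T\to\infty$. Ties are broken in favour of the goal.*

*Proof.* Add a countdown to the jump world, so that each episode spends $\tau$ steps in its start cell before the first jump. Let $G=\{\mathbf 0\}$, and let the start cells cycle through the all-ones cell, $e_1$ and $e_2$. We count samples in units of $\tau$, which does not affect (7). Put $K=k-2$ and
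$$\Theta(\sigma)=\frac{K+1}{\sigma}-\sum_{l=0}^{K-1}\frac1{\sigma+l\Delta}=\frac1\sigma+\sum_{l=0}^{K-1}\frac{l\Delta}{\sigma(\sigma+l\Delta)}.$$
The function $\Theta(\sigma)-1/\sigma$ is nonnegative and nonincreasing. For $\sigma\ge K^2\Delta$ we have $\Theta(\sigma)\le3/(2\sigma)$.

The counts $s_0,s_1,s_2$ will lie in $\{n,n+1\}$, where $n$ is their minimum. Let $R=1/s_0+1/s_1+1/s_2$. We maintain three properties:

1. The counts $s_3,\dots,s_k$ are $\sigma,\sigma+\Delta,\dots,\sigma+(K-1)\Delta$ in some order, with $\sigma\ge(K^2+2)\Delta$.
2. $n\ge\sigma+2\Delta$.
3. $R>\Theta(\sigma+\Delta)$.

They hold initially if we take $\sigma=(K^2+2)\Delta$ and $s_0=s_1=s_2=2\sigma$.

By (7), $\beta_i$ has the sign of $R+\sum_{l<K}1/(\sigma+l\Delta)-(K+1)/s_i$. Property 3 makes this positive whenever $s_i\ge\sigma+\Delta$. For the one remaining coordinate, $s_i=\sigma$ and the sign is that of $R-\Theta(\sigma)$.

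The episode thus succeeds if $R\ge\Theta(\sigma)$. Otherwise it fails and adds $K\Delta$ units at that $e_i$, which replaces $\sigma$ by $\sigma+\Delta$ in property 1. A failure also implies $3/(n+1)\le R<3/(2\sigma)$. Hence $n\ge2\sigma\ge\sigma+3\Delta$, and property 2 survives.

Each episode lowers $R$ by
$$\frac1{n(n+1)}<\frac1{\sigma+\Delta}-\frac1{\sigma+2\Delta}.$$
The right side is at most both $\Theta(\sigma)-\Theta(\sigma+\Delta)$ and $\Theta(\sigma+\Delta)-\Theta(\sigma+2\Delta)$. So property 3 survives a success and a failure, respectively.

Finally, property 3 gives $3/n>1/(\sigma+\Delta)$. After $T$ episodes $n\ge T/3$, so $\sigma>T/9-\Delta$. Since $\sigma$ grows by $\Delta$ per failure, there are at least $T/(9\Delta)-O(1)$ failures. The claim follows from $1/\Delta\ge K\tau/H$. ∎

**A second rewarded sample can be exponentially harmful.** The proof of Theorem 4.4 chose ties adversarially. The next obstruction does not depend on ties or on the environment.

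**Theorem 5.2.** *Let $m=2$, $k=2^r$ and $n\ge1$. Fix any environment, any $H$, and any rules for starts and ties that see only the fits and the agent's own trajectory. There is a goal $G=\{y,\bar y\}$ of two complementary cells, and a set $D_0\supset G$ of $2k$ cells, such that the pipeline reaches $G$ in its first $n$ steps with probability at most $n/2^{k-1}$.*

*Proof.* Let $\mathcal C\subset\{0,1\}^k$ be the set of truth tables of the $2k$ affine maps $\mathbb F_2^r\to\mathbb F_2$. It contains both constant words, and any two coordinates of a uniform element are independent fair bits. Take $D_0=y+\mathcal C$, with addition modulo $2$. For every $h\in\mathcal H$,
$$\|h\|_{D_0}^2=2k\,\mathbb E_{\rm unif}h^2,\qquad\mu_0(h)=\tfrac12\big(h(y)+h(\bar y)\big)=\mathbb E_{\rm unif}h.$$
The first identity makes every fit unique, and neither quantity depends on $y$. Until its first success, the run therefore coincides with a run that is independent of $y$, in which no new sample is rewarded. That run visits at most $n$ cells in $n$ steps. For uniform $y$, they include $y$ or $\bar y$ with probability at most $2n/2^k$, so some $y$ satisfies the bound. ∎

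Now delete $\bar y$ from $D_0$. Until $G$ is reached, the run is the same as for the single-cell goal $\{y\}$. In the jump world with $H=40k$, Theorem 4.3(a) shows that $G$ is reached within $O(k^3\log k)$ steps with probability at least $1/2$. Discarding one correctly labelled success gives an exponential speed-up.

**Intermediate bins require a hypothesis.** Consider a $3\times3$ grid with unit axis moves, a stay action and $\gamma<1/2$. Let $G=\{(3,3)\}$ and $D_0=\{(3,3),(2,3),(3,2),(1,1)\}$. The function $h(x)=1+a_{x_1}+a_{x_2}$ with $a=(-\frac12,-1,0)$ fits these data exactly.

At $(1,1)$, staying has value $0$. At either neighbour, every controller has value at most $-\frac{1-\gamma}2+\frac\gamma2<0$. An agent started at $(1,1)$ stays there, and its fit remains exact forever. Conditions (A) and (B) therefore cannot both be dropped.

## 6 Conclusions

With independently controllable features, least squares and GPI together reach goals whose rewards the cumulants cannot represent. For direct controllers, the guarantee holds exactly for threshold goals. For single-cell goals, the worst-case long-run failure rate is $\Theta(k\tau/H)$.

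Our analysis assumes exact successor features and one initial rewarded sample. For threshold goals with several cells, we proved that successes recur, but obtained the long-run rate only when the centroid converges. We do not know whether that condition can be removed.
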